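# MINIMAX RATES, DESIGN BY DESIGN AND UP TO LOGARITHMS, FOR PARTIALLY LINEAR FUNCTIONAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well each component of a partially linear functional model with Gaussian errors can be estimated from a given design. Risks are conditional on the design, and the loss is a Hilbert seminorm. For every design and every bounded symmetric convex parameter class, the root minimax risk equals one geometric quantity, an entropy modulus, within a factor $O(\log n)$. No eigenvalue condition is needed, and the result applies to any linear inverse problem with $n$ Gaussian observations. With $p$ bounded scalar covariates, a bounded curve and the usual lower eigenvalue condition, it extends to approximately $s$-sparse coefficients, up to powers of $\log(np)$, for $s\lesssim n/\log^4(np)$. For exactly sparse coefficients we express the risk of the slope, up to such powers, through the covariances of the design alone. This last result assumes smooth projections of the scalar covariates on the curve and well-conditioned residuals. When $s^2>n$ it also assumes an independence condition and $p\gtrsim n$. The price of the scalar covariates in squared prediction error then ranges from $s^2/n^2$ to $\min(s^2/n,1)$, and the eigenvalues of the design do not determine it.

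*Key words and phrases.* Functional data, minimax risk, entropy numbers, sparsity, reproducing kernel Hilbert spaces.

## 1. Introduction.

Growth records, spectra and brain signals are routinely used as predictors of a scalar response [19]. The functional linear model for such data is well understood. If the slope lies in the unit ball of a reproducing kernel Hilbert space (RKHS), the minimax squared prediction error is $n^{-2r/(2r+1)}$, where $k^{-2r}$ is the eigenvalue decay of one operator built from the kernel and the covariance of the curve [3]. The difficulty of a design can thus be read from a single sequence.

A curve usually comes with many scalar measurements on the same subject. This leads to the partially linear functional model

$$Y=\int_{\mathcal T}X(t)f(t)\,dt+Z^T\gamma+\epsilon, \tag{1.1}$$

where $Z=(z_1,\dots,z_p)^T$, the vector $\gamma$ has at most $s$ nonzero entries, and $\epsilon$ is standard normal and independent of $(X,Z)$. Kong et al. [12] treated (1.1) by principal components. Xia, Hou, He and Lv [23] asked how $p$ and $s$ affect the estimation of the slope. They gave the bound $s^2\log p/n$ for its squared prediction error, and conjectured that this is minimax up to a factor $s$. Under an additional upper eigenvalue bound, Lv, He and Wang [14] obtained $n^{-2r/(2r+1)}+s\log p/n$ and stated a matching lower bound, following work on partially linear models [16, 26]. All these bounds see the dependence between $X$ and $Z$ only through a few constants.

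The obstacle is that the slope is only part of the regression function, so its loss is not the distance that governs the likelihood. General minimax theory is available in three other situations.

- When the loss is that distance, local entropy gives the rate [1, 25, 17].
- When the target is a real-valued linear functional on a convex class, a modulus of continuity gives it [8].
- When the class is an ellipsoid or an intersection of ellipsoids, linear estimators are nearly optimal [9].

Entropy bounds for inverse problems that match under regularity conditions appear in [11]. Real-valued functionals of sparse vectors are treated in [7] for orthogonal designs, and in [2, 24] for unknown Gaussian designs with $s\le p^a$, $a<1/2$. None of this covers an infinite-dimensional target with a sparse nuisance and an arbitrary design.

This paper answers the question of [23] design by design, up to logarithms. Consider the parameters whose vector of $n$ mean responses has length at most $\sqrt k$, and ask how accurately $k$ bits can describe their targets. We call the worst accuracy over $k$ the *entropy modulus*.

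Theorem 2.2 shows that it is the root minimax risk, within $O(\log n)$, for every design and every bounded symmetric convex class. We know of no earlier characterization at this level of generality. Theorem 2.3 extends it to approximately sparse coefficients under the eigenvalue and boundedness conditions of [23]. Theorem 2.4 treats the slope under exact sparsity and further conditions, and gives a formula involving only covariances.

Evaluating the formula shows that the order $s^2/n$ of [23] is sharp when many covariates are correlated with one feature of the curve, although the nonparametric term must be added. Under an upper eigenvalue bound it drops to $s^2/n^2$. We also give two designs with the same eigenvalues and polynomially different rates.

Several tools are borrowed. Our estimator is a polyhedral estimate in the sense of Juditsky and Nemirovski [10], and each of its contrasts comes from the separation argument underlying [8]. The new step is to choose the contrasts from nets at all scales, and to chain through the nets by projections. Sparsity is handled by a Dantzig-type constraint [4] after profiling out a ridge penalty, as in [6]. The lower bounds use Fano's inequality, Maurey's random rounding [18] and moment matching [13]. The observation that sparse contamination can imitate a dense shift appears in [5].

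The results have three limits. Risks are conditional on the design. The logarithmic factors involve $\log p$, so the sparse results are informative mainly when $p$ is polynomial in $n$. The estimator is not claimed to be computable in polynomial time.

## 2. Theoretical results.

### 2.1. Notation and definitions.

Let $\mathcal H$ be the RKHS of a Mercer kernel $K$ on a compact interval $\mathcal T$, with norm $\|\cdot\|_K$. For a square integrable curve $X$, put

$$x=\int_{\mathcal T}X(t)K(t,\cdot)\,dt\in\mathcal H,\qquad \zeta_X(f)=\int_{\mathcal T}X(t)f(t)\,dt=\langle x,f\rangle_K .$$

For $\theta=(f,\gamma)\in\mathcal H\times\mathbb R^p$, write $g_\theta=\zeta_X(f)+Z^T\gamma$. The $L_2$-norm of a random variable is $\|\cdot\|_P$. Throughout, $n\ge3$, $s$ is an integer in $[1,p]$, and $\ell=\log(np)$.

The *design* is the sample $(X_i,Z_i)_{i\le n}$. Let $\mathbf Xf=(\zeta_{X_i}(f))_{i\le n}$, and let $\mathbf Z$ have rows $Z_i^T$. The responses are

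$$\mathbf Y=A\theta+\boldsymbol\epsilon,\qquad A\theta=\mathbf Xf+\mathbf Z\gamma,\qquad \boldsymbol\epsilon\sim\mathcal N(0,I_n).$$

The target is $L\theta$, where $L$ is a bounded linear map into a Hilbert space $(\mathbb H,\|\cdot\|)$. The choice $L\theta=\zeta_X(f)$ with the norm $\|\cdot\|_P$ gives the prediction error of the slope. Other choices give the $L_2(\mathcal T)$ error of the slope, prediction at a fixed curve, or the Euclidean error of $\gamma$. The root minimax risk over a class $\Theta$ is

$$R(\Theta)=\inf_{\hat T}\sup_{\theta\in\Theta}\big(\mathbb E_\theta\|\hat T-L\theta\|^2\big)^{1/2},$$

where the expectation is over $\boldsymbol\epsilon$ and the design is held fixed.

The entropy number $e_k(B)$ of $B\subset\mathbb H$ is the infimum of the radii for which $2^{k-1}$ closed balls cover $B$. If $B$ is symmetric, then $e_1(B)=\sup_{y\in B}\|y\|$. If $0<\eta<e_k(B)$, then $B$ contains $2^{k-1}+1$ points at mutual distances greater than $\eta$. The entropy modulus is

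$$\mathcal E(\Theta)=\sup_{k\ge1}\varepsilon_k,\qquad \varepsilon_k=e_k\big(L\{\theta\in\Theta:\|A\theta\|_2\le\sqrt k\}\big). \tag{2.1}$$

Its first term $\varepsilon_1$ is the classical modulus of continuity.

### 2.2. Upper and lower bounds.

Put $J=\lceil\log_2n\rceil$. All our upper bounds rest on the following lemma, which is proved in the Appendix.

**Lemma 2.1.** *Let $\Theta$ be nonempty, bounded, convex and symmetric, and let $\sigma>\sum_{j=0}^J\varepsilon_{2^j}$. There is a norm $\|\cdot\|_*$ on $\mathbb R^n$, with $\mathbb E\|\boldsymbol\epsilon\|_*^2$ bounded by an absolute constant, such that for all $t>0$,*

$$\theta\in t\Theta\ \text{ and }\ \|A\theta\|_*\le t\quad\Longrightarrow\quad\|L\theta\|\le2t\sigma .$$

**Theorem 2.2.** *For every design, every $L$ and every nonempty bounded symmetric convex $\Theta$,*

$$\frac1{16}\,\mathcal E(\Theta)\le R(\Theta)\le C\sum_{j=0}^J\varepsilon_{2^j}\le C(J+1)\,\mathcal E(\Theta),$$

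*where $C$ is an absolute constant.*

The proof uses only that $A$ is a linear map into $\mathbb R^n$. In model (1.1) the theorem applies to $\{\|f\|_K\le1,\ \|\gamma\|_1\le b\}$ for any $b$, even when the scalar covariates are exact linear functionals of the curve.

The bounds agree up to constants whenever $\varepsilon_{2^j}$ decays geometrically on both sides of its maximum. Some logarithmic gap is unavoidable. For $A=I_n$, $L=\mathrm{diag}(k^{-1/2})_{k\le n}$ and a very large ball $\Theta$, we have $\mathcal E(\Theta)\asymp1$ and $R(\Theta)\asymp\sqrt{\log n}$.

We now turn to sparsity, and let the design be i.i.d. Consider the three classes

$$\begin{aligned}
\mathcal S_s&=\{(f,\gamma):\|f\|_K\le1,\ \|\gamma\|_0\le s\},\\
\Theta_s&=\{(f,\gamma):\|f\|_K\le1,\ \|\gamma\|_1\le s/\sqrt n\},\\
\mathcal S_s^*&=\Big\{(f,\gamma):\|f\|_K\le1,\ \sum_j\min(1,\sqrt n|\gamma_j|)\le s\Big\}.
\end{aligned}$$

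The last is a capped-$\ell_1$ class of approximately sparse vectors, as in [27], and it contains the other two.

Let $\Pi_j$ be the $L_2$-projection of $z_j$ on the closure of $\{\zeta_X(f):f\in\mathcal H\}$. Put $\Pi=(\Pi_j)_{j\le p}$, $\tilde Z=Z-\Pi$ and $\tilde\Sigma=\mathbb E\tilde Z\tilde Z^T$. Then

$$\|g_\theta\|_P^2=\gamma^T\tilde\Sigma\gamma+\|\zeta_X(f)+\Pi^T\gamma\|_P^2 . \tag{2.2}$$

Fix $M\ge1$. From now on, positive constants denoted by $c$ or $C$, with or without indices, depend only on $M$ unless stated otherwise.

**Condition A** (Eigenvalue condition). $\lambda_{\min}(\tilde\Sigma)\ge1/M$.

**Condition B** (Design condition). $\max_j|z_j|\le M$ and $\|x\|_K\le M$ almost surely.

These follow from Conditions A and B of [23]. We do not use the third condition of that paper, which asks that $\int f^2\le C\|\zeta_X(f)\|_P^2$ on $\mathcal H$. Since the covariance operator of $X$ is compact, it forces $\mathcal H$ to be finite dimensional.

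**Theorem 2.3.** *Assume Conditions A and B, and $s\ell^4\le c_0n$ for a sufficiently small $c_0$. With probability at least $1-1/n$ over the design, simultaneously for all $L$,*

$$\frac1{16}\,\mathcal E(\Theta_s)\le R(\mathcal S_s^*)\le C\ell^3\,\mathcal E(\Theta_s).$$

The exactly sparse class $\mathcal S_s$ need not contain $\Theta_s$, and its lower bound requires more.

**Condition C** (Projection condition). $\Pi_j=\zeta_X(\pi_j)$ with $\|\pi_j\|_K\le M$ for all $j$, and $\lambda_{\max}(\tilde\Sigma)\le M$.

**Condition D** (Residual condition). $\tilde Z=\Gamma w$ for a deterministic matrix $\Gamma$, where $w$ is independent of $X$ and has independent, centered, unit-variance entries bounded by $M$. Moreover, $p\ge C_0n$ for a sufficiently large $C_0$.

The bound on $\|\pi_j\|_K$ is also assumed in [14]. No bound is placed on $\lambda_{\max}(\mathbb E\Pi\Pi^T)$, so any number of covariates may be strongly correlated with the curve.

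Suppose that $L$ is non-random and depends only on the slope, and write $L\theta=Lf$. Define

$$\mathcal F(\rho)=\{f:\ (f,\gamma)\in\Theta_s\text{ and }\|g_{(f,\gamma)}\|_P\le\rho\text{ for some }\gamma\},$$

$$\Psi=\sup_{k\ge1}e_k\big(L\mathcal F(\rho_k)\big),\qquad \rho_k=\sqrt{\frac kn}+\frac sn . \tag{2.3}$$

The law of $(X,Z)$ enters $\mathcal F(\rho)$ only through its second moments.

**Theorem 2.4.** *Let $L$ be as just described. Assume Conditions A–C and $s\ell^4\le c_0n$.  If $s^2>n$, assume also Condition D. Then, with probability at least $1-C/n$ over the design,*

$$c\,\ell^{-3/2}\,\Psi\le R(\mathcal S_s)\le R(\mathcal S_s^*)\le C\ell^5\,\Psi .$$

*The upper bound needs neither Condition C nor Condition D.*

Some condition like D is necessary for large $s$. If $Z$ vanishes on a random half of the population, chosen independently of $X$, the slope can be estimated from that half whatever the value of $s$.

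In a conditional risk, the least favorable parameter may depend on the realized design. We do not claim the lower bounds for the risk averaged over a known design law.

## 3. Estimation algorithm.

We construct the norm of Lemma 2.1, and then the estimators.

*Step 1: nets.* For $0\le j\le J$, let $B_j$ be the closure of $L\{\theta\in\Theta:\|A\theta\|_2\le2^{j/2}\}$. It is convex. Choose $\eta_j>\varepsilon_{2^j}$ with $\sum_j\eta_j=\sigma$. Choose $Q_j\subset\mathbb H$, with at most $2^{2^j}$ points, such that every point of $B_j$ is within $\eta_j$ of $Q_j$.

*Step 2: contrasts.* For $1\le j\le J$ and $y\in Q_j$, let $\bar y$ be the point of $B_{j-1}$ nearest to $y$. Then $\langle y-\bar y,b-\bar y\rangle\le0$ for all $b\in B_{j-1}$. Hence the convex set

$$\{A\theta:\ \theta\in\Theta,\ \langle y-\bar y,L\theta-\bar y\rangle>0\}\subset\mathbb R^n$$

is disjoint from the centered closed ball of radius $2^{(j-1)/2}$. By the separation theorem, there is a unit vector $h_{j,y}$ such that, for $\theta\in\Theta$,

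$$h_{j,y}^TA\theta<2^{(j-1)/2}\quad\Longrightarrow\quad\langle y-\bar y,L\theta-\bar y\rangle\le0 . \tag{3.1}$$

If the set is empty, any unit vector will do. Put $U_{j-1}=\{h_{j,y}:y\in Q_j\}$. Let $U_J$ be a $1/2$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points.

*Step 3: fitting.* Define

$$\|v\|_*=\max_{0\le j\le J}\ \max_{h\in U_j}\ 2^{-j/2}|h^Tv| . \tag{3.2}$$

For Theorem 2.2, let $\hat\theta$ minimize $\|\mathbf Y-A\theta\|_*$ over $\Theta$ to within an additive error of 1, and report $L\hat\theta$. The choice is measurable if it is made from a countable subset whose image is dense in $A\Theta$.

For Theorems 2.3 and 2.4, build $\|\cdot\|_*$ from $\Theta_s$. Put

$$\mathbf W=(I_n+\ell^{-4}\mathbf X\mathbf X^*)^{-1/2},\qquad \|v\|_{**}=\|v\|_*+\frac{\|\mathbf Z^T\mathbf W^2v\|_\infty}{\sqrt{n\ell}}, \tag{3.3}$$

where $\mathbf X\mathbf X^*=(\langle x_i,x_{i'}\rangle_K)_{i,i'}$ is the kernel matrix. Then minimize $\|\mathbf Y-A\theta\|_{**}$ over $\mathcal S_s^*$ in the same way.

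The estimator uses only the sample, $K$, $s$ and $L$. For prediction, $L$ involves the law of $X$, but it can be replaced by $f\mapsto n^{-1/2}\mathbf Xf$. Indeed, by Lemma 5.1 below and the operator Bernstein inequality [15], with probability $1-C/n$ each of the two seminorms is at most twice the other plus $C\ell^2n^{-1/2}\|f\|_K$. The upper bound of Theorem 2.4 then holds with $\Psi+n^{-1/2}$ in place of $\Psi$.

## 4. Explicit rates.

We evaluate (2.3) for the prediction error, $Lf=\zeta_X(f)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbb E[x\otimes x]$, with $\mathcal H$-orthonormal eigenfunctions $\varphi_k$. These are the eigenvalues used in [3, 23]. Assume $\mu_k\asymp k^{-2r}$ with $r>1/2$. Constants in this section may also depend on $r$ and on the constants in this relation.

**Corollary 4.1.** *Under Conditions A–C and $s\le n$,*

$$n^{-\frac{2r}{2r+1}}+\frac{s^2}{n^2}\ \lesssim\ \Psi^2\ \lesssim\ n^{-\frac{2r}{2r+1}}+\min\Big(\frac{s^2}n,1\Big).$$

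*(a) $\Psi^2$ has the order of the left side if $\lambda_{\max}(\mathbb E\Pi\Pi^T)\le M$.*

*(b) It has the order of the right side if there is $h\in\mathcal H$ with $\|\zeta_X(h)\|_P=1$ such that $|\mathbb Ez_j\zeta_X(h)|\ge1/M$ for at least $\min(s^2,n)$ indices $j$.*

*Proof.* Taking $\gamma=0$ shows that $L\mathcal F(\rho_k)$ contains a $k$-dimensional ball of radius $\min(\sqrt{\mu_k},\rho_k)$. By comparing volumes, its $k$th entropy number is at least half that radius. The choices $k=1$ and $k\asymp n^{1/(2r+1)}$ give the left inequality.

Next suppose that

$$\|\Pi^T\gamma\|_P\le C\|\gamma\|_2+\beta\|\gamma\|_1\quad\text{for all }\gamma. \tag{4.1}$$

By (2.2) and Condition A, every $f\in\mathcal F(\rho)$ has $\|Lf\|\le C\rho+\beta s/\sqrt n$. Projecting $f$ on $\varphi_1,\dots,\varphi_d$ changes $Lf$ by at most $\sqrt{\mu_{d+1}}$. Covering a $d$-dimensional ball therefore gives

$$e_k(L\mathcal F(\rho_k))\le\sqrt{\mu_{d+1}}+C2^{-k/d}\big(\rho_k+\beta s/\sqrt n\big).$$

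Since $2^{-k/d}\sqrt k\le\sqrt d$, the choice $d\asymp n^{1/(2r+1)}$ yields

$$\Psi^2\lesssim n^{-\frac{2r}{2r+1}}+s^2/n^2+\beta^2s^2/n . \tag{4.2}$$

Inequality (4.1) always holds with $\beta=M$, and $\Psi^2\le\mu_1$. This gives the right inequality. In case (a), we may take $\beta=0$.

For (b), let $m=\min(s^2,n)$ and $t=\sqrt{m/n}/M$. On $m$ of the given indices, let $\gamma_j=\pm t/m$ have the sign of $\mathbb Ez_j\zeta_X(h)$. Let the other entries vanish, and put $f=-\sum_j\gamma_j\pi_j$. Then $(f,\gamma)\in\Theta_s$ and $\|g_{(f,\gamma)}\|_P\le\sqrt M\|\gamma\|_2\le\rho_1$. Hence $\Psi\ge\|Lf\|\ge t/M$. ∎

Under the hypotheses of Theorem 2.4, part (b) confirms the order conjectured in [23], including the factor $s^2$, up to logarithms and the nonparametric term.

Part (a) shows that the term $s\log(p/s)/n$ in the slope lower bound stated in [14, Theorem 3] cannot hold for every design. Our upper bound is polynomially smaller when $p\ge n$ is polynomial in $n$ and $s\asymp n^a$ with $1/(2r+1)<a<1$. It also holds for the averaged risk, since $\|\hat f\|_K\le1$ and the exceptional designs have probability at most $1/n$.

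**Example 4.2** (Eigenvalues do not determine the rate). Let

$$\alpha=\frac{2r}{(2r+1)(4r+1)},\qquad d=\lceil n^{2\alpha}\rceil,\qquad p=nd,\qquad s=\lfloor\sqrt n\rfloor .$$

Put $\xi=(\zeta_X(\varphi_k)/\sqrt{\mu_k})_{k\le d}$ and $z_j=\sqrt{\mu_d}\,v_j^T\xi+w_j$. Here the $w_j$ are independent random signs, independent of $X$, and $v_1,\dots,v_p$ list $n$ orthonormal bases of $\mathbb R^d$. Conditions A–C hold, after enlarging $M$, with $\tilde\Sigma=I_p$ and $\|\pi_j\|_K\le1$. The diagonals and eigenvalues of $\mathbb EZZ^T$ and $\mathbb E\Pi\Pi^T$ do not depend on the bases.

If all the bases coincide, put $\gamma_j=sn^{-3/2}$ on the $n$ copies of one basis vector and $f=-\sum_j\gamma_j\pi_j$. Then $f\in\mathcal F(\rho_1)$, so

$$\Psi^2\gtrsim\mu_d\asymp n^{\alpha}\,n^{-\frac{2r}{2r+1}} .$$

A union bound over random rotations provides other bases with $|v_j^Tv_l|\le C\sqrt{\ell/d}$ for $j\ne l$. For these, (4.1) holds with $\beta^2=C\mu_d\sqrt{\ell/d}$, and (4.2) gives

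$$\Psi^2\lesssim\sqrt\ell\ n^{-\frac{2r}{2r+1}} .$$

By Theorem 2.4, the scalar covariates cost a power of $n$ in the first design and at most logarithms in the second.

## 5. Proofs.

This section contains the probabilistic lemmas. We write KL for Kullback–Leibler divergence and TV for total variation distance.

**Lemma 5.1.** *Under Condition B, with probability at least $1-1/n$, every $\theta=(f,\gamma)$ satisfies*

$$\sqrt n\|g_\theta\|_P\le2\|A\theta\|_2+C\ell^2(\|f\|_K+\|\gamma\|_1).$$

*Proof.* We use Theorem 1 of [21] for the square loss. Consider a class of functions bounded by $b$, with worst-case Rademacher complexity $\mathfrak R_n$. That theorem implies that, with probability at least $1-\delta$, every $g$ in the class satisfies

$$\|g\|_P^2\le\frac2n\sum_ig(X_i,Z_i)^2+C\Big(\mathfrak R_n^2\log^3n+\frac{b^2\log(1/\delta)}n\Big).$$

For $\{g_\theta:\|f\|_K+\|\gamma\|_1\le1\}$ we have $b=M$ and $\mathfrak R_n\le M(1+\sqrt{2\log(2p)})/\sqrt n$. Take $\delta=1/n$ and use homogeneity. ∎

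**Lemma 5.2.** *If $N\ge2$ and $\mathrm{KL}(P_i\|Q)\le\frac1{10}\log N$ for $i\le N$, then every test among $P_1,\dots,P_N$ has average error probability at least $1/4$.*

*Proof.* For $N\ge4$, Fano's inequality bounds the average success probability by $1/10+\log2/\log N<3/4$. For $N\le3$, Pinsker's inequality bounds it by $1/N+(\log3/20)^{1/2}<3/4$. ∎

Let $\tilde{\mathbf Z}$ have rows $\tilde Z_i^T$, and put $G=\tilde{\mathbf Z}^T\tilde{\mathbf Z}/n$. In Lemmas 5.3–5.5, assume Conditions A–C and $s\ell^4\le c_0n$. The entries of $\tilde Z$ are then bounded by $M+M^2$.

**Lemma 5.3.** *Each of the following holds with probability at least $1-1/n$.*

*(i) $\max_{j,l}|G_{jl}-\tilde\Sigma_{jl}|\le C\sqrt{\ell/n}$.*

*(ii) For a fixed set $I$ of $s$ indices, $\lambda_{\max}(G_{II})\le C$.*

*(iii) For fixed $\kappa\ge\max(1,s^2/n)$ and fixed $\theta\in\Theta_s$ with $\|g_\theta\|_P^2\le4\kappa/n$, we have $\|A\theta\|_2^2\le C_1\kappa\ell$.*

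*(iv) Under Condition D, every $v\in\mathbb R^n$ equals $\mathbf Zm'$ for some $m'$ with $\|m'\|_1\le C\|v\|_2$.*

*Proof.* Part (i) follows from Hoeffding's inequality and a union bound.

For (ii), $nG_{II}$ is a sum of independent positive semidefinite matrices of norm at most $Cs$, and its mean is at most $MnI_s$. The matrix Chernoff bound [22] gives $\mathbb P(\lambda_{\max}(G_{II})\ge t)\le s(eM/t)^{tn/(Cs)}$ for $t\ge eM$. Take $t$ to be a large constant.

For (iii), $\|A\theta\|_2^2$ has mean at most $4\kappa$. It is a sum of independent nonnegative terms bounded by $M^2(1+s/\sqrt n)^2\le4M^2\kappa$. Apply Bernstein's inequality.

For (iv), condition on the curves. Let $H$ be the orthogonal projection of $\mathbb R^p$ onto the kernel of $\mathbf Z-\tilde{\mathbf Z}$, which depends on the curves only. Then $\tau=\operatorname{tr}(H\tilde\Sigma)\ge(p-n)/M$.

For a unit vector $u\in\mathbb R^n$,

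$$\|H\tilde{\mathbf Z}^Tu\|_2^2=\omega^T\Gamma^TH\Gamma\omega,\qquad \omega=\sum_iu_iw_i .$$

The entries of $\omega$ are independent, centered and $CM$-sub-Gaussian, with variance one. The matrix $\Gamma^TH\Gamma$ is positive semidefinite, with trace $\tau$ and norm at most $M$. By the Hanson–Wright inequality [20], the quadratic form is within $\tau/4$ of $\tau$ with probability at least $1-2e^{-c\tau}$.

Take a union bound over a $1/4$-net of size $9^n$. If $C_0$ is large, then $\tilde{\mathbf Z}H\tilde{\mathbf Z}^T\succeq(\tau/2)I_n$ with probability at least $1-1/n$. The vector $m'=H\tilde{\mathbf Z}^T(\tilde{\mathbf Z}H\tilde{\mathbf Z}^T)^{-1}v$ then satisfies $\mathbf Zm'=v$ and $\|m'\|_1^2\le p\|m'\|_2^2\le2p\|v\|_2^2/\tau$. ∎

Let $L$ be as in Theorem 2.4. Let $I$ index the $s$ largest values of $\|L\pi_j\|$, and put

$$V=\frac1n\sum_{j\in I}\|L\pi_j\|^2 .$$

**Lemma 5.4.** *If Lemma 5.3(ii) holds for this $I$, then $R(\mathcal S_s)\ge c\sqrt V$.*

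*Proof.* Draw $\gamma_I\sim\mathcal N(0,I_s/n)$, let the other entries vanish, and put $f=-\sum_j\gamma_j\pi_j$. Then $\mathbf Y=\tilde{\mathbf Z}\gamma+\boldsymbol\epsilon$. The posterior covariance of $\gamma_I$ is $n^{-1}(I_s+G_{II})^{-1}\succeq(c/n)I_s$. Thus the posterior of $Lf$ is Gaussian with total variance at least $cV$.

By the Anderson and Paley–Zygmund inequalities, any estimator has squared error at least $cV/2$ with probability at least $1/12$. The prior leaves $\mathcal S_s$ with probability at most $\mathbb E\|f\|_K^2\le M^2s/n\le1/24$. Hence $R(\mathcal S_s)^2\ge cV/48$. ∎

The next lemma replaces a point of $\Theta_s$ by a random sparse parameter, while keeping the data nearly uninformative.

**Lemma 5.5.** *Suppose that Lemma 5.3(i) holds, and let $a=c_1/\sqrt\ell$ with $c_1$ sufficiently small. Let $k\ge\max(1,s^2/n)$, and let $\theta=(f,m)\in10^{-3}\Theta_s$ satisfy $\|g_\theta\|_P^2\le4k/n$ and $\|A\theta\|_2^2\le C_1k\ell$. Then there is a random $(f',\gamma')\in\mathcal S_s$ such that*

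$$\|Lf'-aLf\|\le32a\sqrt V\ \text{ almost surely},\qquad \mathrm{KL}\big(P\,\|\,\mathcal N(0,I_n)\big)\le k/30,$$

*where $P$ is the marginal law of $\mathbf Y$ under this prior.*

*Proof.* Put $q_j=\min(1,\sqrt n|m_j|)$. Then $\|q\|_1\le10^{-3}s$, and (2.2) gives $\|q\|_2^2\le4Mk$.

We have $G_{jl}^2\le2\tilde\Sigma_{jl}^2+C\ell/n$. The symmetric matrix $(\tilde\Sigma_{jl}^2)$ has row sums at most $M^2$, and hence norm at most $M^2$. Therefore

$$\max_j\sum_lq_lG_{jl}^2\le C,\qquad \sum_{j,l}q_jq_lG_{jl}^2\le2M^2\|q\|_2^2+\frac{Cs^2\ell}n\le Ck\ell . \tag{5.1}$$

Let $\chi_j$ be independent Bernoulli$(q_j)$ variables, and set

$$d_j=a\operatorname{sign}(m_j)(\chi_j-q_j),\qquad \gamma'=am+\frac d{\sqrt n},\qquad f'=af-\frac1{\sqrt n}\sum_jd_j\pi_j .$$

The $d_j$ are independent and centered, with $|d_j|\le a$ and $\mathbb Ed_j^2\le a^2q_j$. Also, $\gamma_j'=0$ whenever $\chi_j=0$. Consequently,

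$$\mathbb E\|\gamma'\|_0\le10^{-3}s,\qquad \mathbb E\|f'-af\|_K^2\le a^2M^2s/n,\qquad \mathbb E\|Lf'-aLf\|^2\le a^2V .$$

Each of the following five events fails with probability at most $10^{-3}$:

$$\|\gamma'\|_0\le s,\qquad \|f'\|_K\le1,\qquad \|Lf'-aLf\|\le32a\sqrt V,$$

$$\sum_jq_j(Gd)_j^2\le Ca^2k\ell,\qquad \|Gd\|_\infty\le Ca\ell .$$

For the first four, this follows from Markov's inequality and the bounds above. For the fifth, use Bernstein's inequality with (5.1) and a union bound. Our prior is the law of $(f',\gamma')$ conditioned on the intersection $\Omega$ of these events.

Under this prior, $\mathbf Y=b+n^{-1/2}\tilde{\mathbf Z}d+\boldsymbol\epsilon$ with $b=aA\theta$. Bounding KL by $\log(1+\chi^2)$ gives

$$D_0:=\mathrm{KL}\big(P\,\|\,\mathcal N(b,I_n)\big)\le\log\mathbb E\exp(d^TGd'),$$

where $d$ and $d'$ are independent and each is conditioned on $\Omega$.

Fix $d'$. For small $c_1$ we have $a\|Gd'\|_\infty\le1$. Remove the conditioning on $d$, and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives

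$$\mathbb E\big[e^{d^TGd'}\mid\Omega\big]\le\frac1{0.995}\exp\Big(a^2\sum_jq_j(Gd')_j^2\Big)\le\exp(0.006+Ca^4k\ell).$$

Finally,

$$\mathrm{KL}\big(P\,\|\,\mathcal N(0,I_n)\big)=D_0+\tfrac12\|b\|_2^2+\mathbb E_P\,b^T(\mathbf Y-b)\le2D_0+\|b\|_2^2,$$

by the variational formula for $D_0$. The right side is at most $0.012+Cc_1^2k\le k/30$. ∎

When $k<s^2/n$, the last bound in (5.1) is no longer available. We then match moments instead.

**Lemma 5.6.** *For every $t\in\mathbb R$ and integer $D\ge2$, there are random variables $\xi_0,\xi_1$ with $\mathbb P(\xi_i\ne0)\le D|t|$ such that, for all $\|v\|_2\le1$ and $\boldsymbol\epsilon$ independent of them,*

$$\mathrm{TV}\big(\xi_1v+\boldsymbol\epsilon,\ (\xi_0+t)v+\boldsymbol\epsilon\big)\le(D!)^{-1/2}.$$

*Proof.* If $|t|>1/2$, take $\xi_1=t$ and $\xi_0=0$.

Otherwise, Bernstein's inequality for polynomials gives $|\phi(t)-\phi(0)|\le2D|t|\sup_{[-1,1]}|\phi|$ for every polynomial $\phi$ of degree at most $D$. By the Hahn–Banach theorem, this functional is represented by a signed measure $\nu_+-\nu_-$ on $[-1,1]$ of total variation at most $2D|t|$. It vanishes on constants, so $\nu_+$ and $\nu_-$ have a common mass $\beta\le D|t|$.

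Let $\xi_1$ have law $(\delta_0+\nu_+)/(1+\beta)$, and let $\xi_0+t$ have law $(\delta_t+\nu_-)/(1+\beta)$. Then $\mathbb P(\xi_i\ne0)\le\beta$. The two laws are supported in $[-1,1]$ and share their first $D$ moments. The squared $L_2$ distance between the two likelihood ratios with respect to $\mathcal N(0,I_n)$ is therefore

$$\sum_{i>D}\frac{\|v\|_2^{2i}}{i!}\big(\mathbb E\xi_1^i-\mathbb E(\xi_0+t)^i\big)^2\le\frac4{D!}.$$

Total variation is at most half the $L_2$ distance. ∎

## Appendix.

**Proof of Lemma 2.1.** Use the norm (3.2). Since $|U_j|\le5^{2^j}$ for every $j$,

$$\mathbb P(\|\boldsymbol\epsilon\|_*>u)\le2\sum_{j\ge0}\exp\{-2^j(u^2/2-\log5)\}.$$

Hence $\mathbb E\|\boldsymbol\epsilon\|_*^2$ is bounded by an absolute constant.

After dividing $\theta$ by $2t$, it suffices to show that $\theta\in\Theta$ and $\|A\theta\|_*\le1/2$ imply $\|L\theta\|\le\sigma$. Put $\delta_j=\operatorname{dist}(L\theta,B_j)$. Because $U_J$ is a $1/2$-net, $\|A\theta\|_2\le2^{J/2}$. Thus $\delta_J=0$.

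Let $1\le j\le J$, and choose $y\in Q_j$ with $\|L\theta-y\|\le\delta_j+\eta_j$. Since $h_{j,y}\in U_{j-1}$, we have $h_{j,y}^TA\theta\le\frac12\,2^{(j-1)/2}$. By (3.1), $\langle y-\bar y,L\theta-\bar y\rangle\le0$. Therefore

$$\|L\theta-y\|^2=\|L\theta-\bar y\|^2-2\langle y-\bar y,L\theta-\bar y\rangle+\|y-\bar y\|^2\ge\|L\theta-\bar y\|^2 .$$

As $\bar y\in B_{j-1}$, this proves $\delta_{j-1}\le\delta_j+\eta_j$.

Summing gives $\delta_0\le\eta_1+\dots+\eta_J$. Every point of the symmetric set $B_0$ has norm at most $\varepsilon_1<\eta_0$. Hence $\|L\theta\|\le\sigma$. ∎

**Proof of Theorem 2.2.** The error $\Delta=\hat\theta-\theta$ lies in $2\Theta$ and satisfies $\|A\Delta\|_*\le2\|\boldsymbol\epsilon\|_*+1$. Lemma 2.1 gives $\|L\Delta\|\le4(\|\boldsymbol\epsilon\|_*+1)\sigma$. Take second moments, and let $\sigma$ decrease to $\sum_j\varepsilon_{2^j}$.

For the lower bound, fix $k$ and $0<\eta<\varepsilon_k$. Choose $N=2^{k-1}+1$ points $\theta^i\in\Theta$, with $\|A\theta^i\|_2\le\sqrt k$, whose images under $L$ are $\eta$-separated. Note that $\log N\ge k/3$. The law of $\mathbf Y$ under $\theta^i/4$ has divergence at most $k/32$ from $\mathcal N(0,I_n)$. By Lemma 5.2, every estimator errs by at least $\eta/8$, with probability at least $1/4$, at one of these parameters. Hence $R(\Theta)\ge\eta/16$. ∎

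**Proof of Theorem 2.3.** The lower bound follows from Theorem 2.2, since $\Theta_s\subset\mathcal S_s^*$.

For the upper bound, work on the event of Lemma 5.1. The ridge regression identity

$$\|\mathbf Wv\|_2^2=\min_{f\in\mathcal H}\big\{\|v+\mathbf Xf\|_2^2+\ell^4\|f\|_K^2\big\}$$

shows that $\|\mathbf W\mathbf Xh\|_2\le\ell^2\|h\|_K$. Now apply Lemma 5.1 to $(f,u)$, where $f$ is the minimizer for $v=\mathbf Zu$. With (2.2) and Condition A, this gives

$$\sqrt n\|u\|_2\le C\|\mathbf W\mathbf Zu\|_2+C\ell^2\|u\|_1\quad\text{for all }u\in\mathbb R^p. \tag{A.1}$$

Write $\Delta=\hat\theta-\theta=(h,u)$ and $\nu=2\|\boldsymbol\epsilon\|_{**}+1$. Then $\|h\|_K\le2$ and $\|A\Delta\|_{**}\le\nu$. Each entry of $\mathbf Z^T\mathbf W^2\boldsymbol\epsilon$ is Gaussian with variance at most $M^2n$, so $\mathbb E\nu^2\le C$.

Put $t=\sqrt n\|u\|_1$ and $b=\|\mathbf W\mathbf Zu\|_2$. Then

$$b^2=u^T\mathbf Z^T\mathbf W^2A\Delta-(\mathbf W\mathbf Zu)^T\mathbf W\mathbf Xh\le\nu\sqrt\ell\,t+2\ell^2b,$$

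so $b\le(\nu\sqrt\ell\,t)^{1/2}+2\ell^2$.

At most $2s$ indices have $\sqrt n\max(|\gamma_j|,|\hat\gamma_j|)\ge1$. The remaining indices contribute at most $2s$ to $t$. Thus, by (A.1),

$$t\le\sqrt{2sn}\,\|u\|_2+2s\le C(s\nu\sqrt\ell\,t)^{1/2}+C\sqrt s\,\ell^2+C\ell^2\sqrt{s/n}\;t+2s .$$

For small $c_0$, this implies $t\le C\nu\ell^2s$, and hence $\Delta\in C\nu\ell^2\Theta_s$. Lemma 2.1 gives $\|L\Delta\|\le C\nu\ell^2\sigma$. Take second moments, and use $\sum_j\varepsilon_{2^j}\le C\ell\,\mathcal E(\Theta_s)$. ∎

**Proof of Theorem 2.4.** On the event of Lemma 5.1, every $\theta\in\Theta_s$ with $\|A\theta\|_2\le\sqrt k$ has $\|g_\theta\|_P\le C\ell^2\rho_k$. Since $\mathcal F(t\rho)\subset t\mathcal F(\rho)$ for $t\ge1$, we obtain $\mathcal E(\Theta_s)\le C\ell^2\Psi$. Theorem 2.3 gives the upper bound.

For the lower bound, assume $\Psi>0$. Fix a non-random $k$ with $e_k(L\mathcal F(\rho_k))>\Psi/2$.

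*Case 1: $k\ge s^2/n$.* Here $\rho_k^2\le4k/n$. Choose $2^{k-1}+1$ non-random points $\theta^i=(f^i,m^i)\in\Theta_s$, with $\|g_{\theta^i}\|_P^2\le4k/n$, such that the $Lf^i$ are $\Psi/2$-separated.

By Lemma 5.3(iii) and Markov's inequality, with probability at least $1-4/n$, at least three quarters of them satisfy $\|A\theta^i\|_2^2\le C_1k\ell$. Keep these. Their number $N$ satisfies $N\ge2$ and $\log N\ge k/3$. We may also assume parts (i) and (ii) of Lemma 5.3.

If $32\sqrt V>\Psi/8000$, Lemma 5.4 gives $R(\mathcal S_s)\ge c\Psi$.

Otherwise, apply Lemma 5.5 to each $10^{-3}\theta^i$. This yields $N$ priors on $\mathcal S_s$ whose data laws satisfy the hypothesis of Lemma 5.2. The centers $10^{-3}aLf^i$ are separated by $\eta=a\Psi/2000$, and under each prior the target lies within $\eta/4$ of its center. An estimator with error below $\eta/4$ would therefore identify the prior. Hence $R(\mathcal S_s)\ge\eta/8\ge c\ell^{-1/2}\Psi$.

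*Case 2: $k<s^2/n$.* Now $s^2>n$, so Condition D is in force. Since $\rho_k\le2s/n$ and $e_1\ge e_k$, there is a non-random $\theta=(f,m)\in\Theta_s$ with $\|Lf\|>\Psi/2$ and $\|g_\theta\|_P\le2s/n$.

Apply Lemma 5.3(iii) with $\kappa=s^2/n$, and then part (iv) with $v=A\theta$. With probability at least $1-2/n$, the vector $u=m-m'$ satisfies

$$\mathbf Xf+\mathbf Zu=0,\qquad \sqrt n\|u\|_1\le C\sqrt\ell\,s . \tag{A.2}$$

Choose an integer $D\le C\ell$ with $(D!)^{-1/2}\le1/(100p)$, and put $a=c_2\ell^{-3/2}\le1$. Independently for each $j$, let $\xi_{0j},\xi_{1j}$ be given by Lemma 5.6 with $t=aM\sqrt n\,u_j$. Define $\gamma^{(i)}_j=\xi_{ij}/(M\sqrt n)$.

By (A.2), $\mathbb E\|\gamma^{(i)}\|_0\le CDa\sqrt\ell\,s\le s/100$ for small $c_2$. Thus each of the random parameters $(0,\gamma^{(0)})$ and $(af,\gamma^{(1)})$ lies in $\mathcal S_s$ with probability at least $0.99$.

Every column of $\mathbf Z$ has norm at most $M\sqrt n$. Replace the coordinates of $\gamma^{(1)}$ by those of $\gamma^{(0)}+au$ one at a time, conditioning on the others. Lemma 5.6 gives

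$$\mathrm{TV}\big(a\mathbf Xf+\mathbf Z\gamma^{(1)}+\boldsymbol\epsilon,\ \ a\mathbf Xf+\mathbf Z(\gamma^{(0)}+au)+\boldsymbol\epsilon\big)\le0.01 .$$

By (A.2), the second vector equals $\mathbf Z\gamma^{(0)}+\boldsymbol\epsilon$. The two priors therefore give data laws within $0.01$ in total variation, while their targets are $0$ and $aLf$.

It follows that every estimator errs by at least $a\|Lf\|/2$, with probability at least $0.48$, at some point of $\mathcal S_s$. Hence $R(\mathcal S_s)\ge c\ell^{-3/2}\Psi$. ∎
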